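# Rate-independent hysteresis from weak delayed feedback and application to oscillating FitzHugh–Nagumo neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a delayed feedback loop generates the classical hysteresis operators. Consider any exponentially stable limit cycle of a smooth ordinary differential equation. Add self-feedback of small strength $\varepsilon$ with a delay of order $T$, where $\varepsilon^{-1}\ll T\le\varepsilon^{-\alpha}$ for a fixed $\alpha<2$. Let the parameters, including the relative delay, vary at speed at most $T^{-3}$, along a path of bounded length or within a range $O(\varepsilon)$. For every solution starting near the cycle, the number of oscillations stored in the loop then follows Moreau's sweeping process for an explicit moving interval. After a few round trips the error is $o(\varepsilon T)$, uniformly in time and in the input. For the delayed FitzHugh–Nagumo neuron, the interval has length of exact order $\varepsilon T$ whenever the neuron without feedback has such a cycle. In this regime the mean firing rate is a play operator of the bias and a stop operator of the delay. Finitely many such neurons approximate any Preisach operator with a continuous density, after one saturating sweep.

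## 1. Introduction

A biological response that depends on the history of its stimulus can be modelled in two ways. One may put a hysteresis operator, such as a relay, a play or a Preisach operator, directly into the equations [1, 2]. Lagging, looping and rate-independence then hold by construction. Alternatively, one may start from smooth differential equations and look for coexisting stable states. The second view underlies the definition of Morris [3], which combines multistability with slowly varying inputs.

Chen and Campbell [4] extended this view from equilibria to general attractors and classified hysteresis by the attractors involved. For Plant's delayed FitzHugh–Nagumo (FHN) neuron [5], they computed a fifth-order normal form for the loop between rest and oscillation. They also proposed the delay as a further parameter to study. A loop between two attractors resembles a relay and stores one bit. This leaves a basic question. Which operator, if any, does a smooth delay equation produce when its input is actually varied? Can it have the graded memory and nested loops of the phenomenological models?

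We answer this question for weak self-feedback on an exponentially stable oscillator. The feedback strength is $\varepsilon$, the delay is of order $T$ with $\varepsilon^{-1}\ll T\le\varepsilon^{-\alpha}$ and $\alpha<2$, and the input has speed at most $T^{-3}$ and either bounded variation or range $O(\varepsilon)$. The number of spikes in the loop stays essentially constant until it meets an end of an explicit interval, and it is then dragged by that end. This is Moreau's sweeping process [6]. The limit does not depend on the shape of the oscillation or the feedback, except through the two end points.

Coexistence of many frequencies at long delay is well known [7, 8]. Noise-driven hopping between them is analysed in [9, 10], and [9] obtains an approximate potential made of a parabola and a periodic term. Slow motion and jumps between frequency branches of adaptively coupled phase oscillators are studied in [11]. These works do not prove convergence to a hysteresis operator. Such convergence is known for gradient systems with wiggly energies, in the work of Mielke [12] and of Gidoni and DeSimone [13], and for certain fast-reaction limits [14]. We know of no earlier theorem of this kind for a delayed oscillator.

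The difficulty is global. When a branch of oscillations ends, the phase slips, and the disturbance returns after every round trip. One has to exclude an avalanche of further slips. Moreover, an arbitrarily slow input acts for an arbitrarily long time, so finite-time averaging does not suffice. We start from the usual phase model [15], which is an equation of Cooke–Yorke type [16]. We then use convex functionals modelled on Plotnikov's entropies for forward–backward diffusion [17, 18]. The main step is to show that one such functional forms a barrier that the errors of phase reduction never overcome.

Section 2 recalls the operators and states the main theorem. Section 3 proves it. Section 4 applies it to the FHN neuron, and Section 5 discusses its limits.

## 2. Hysteresis through transitions between limit cycles

### 2.1. Hysteresis operators

Let $J(t)=[N_-(t),N_+(t)]$, $t\ge t_0$, have Lipschitz end points. For each initial value in $J(t_0)$ there is a unique Lipschitz function $M(t)\in J(t)$ such that, almost everywhere,

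$$\dot M\le0\ \text{ where } M>N_-,\qquad \dot M\ge0\ \text{ where } M<N_+ . \tag{1}$$

This is the *sweeping process* [6]. It is rate-independent, since (1) is invariant under increasing changes of time. Solutions for two moving intervals satisfy

$$\sup|M-\hat M|\le\max\big\{|M(t_0)-\hat M(t_0)|,\ \sup|N_--\hat N_-|,\ \sup|N_+-\hat N_+|\big\}. \tag{2}$$

Indeed, wherever $M-\hat M$ exceeds the right side, $M$ cannot increase and $\hat M$ cannot decrease.

For $J=[u-r,u+r]$ the solution is the *play* $\mathcal P_r[u]$. The *stop* is $\mathcal S_r[u]=u-\mathcal P_r[u]$.

### 2.2. Oscillators with delayed feedback

Let $\Lambda\subset\mathbb R^d$ be compact and convex. For an input $\lambda(t)\in\Lambda$, consider

$$\dot x(t)=f(x(t),\lambda(t))+\varepsilon B\big(x(t),x(t-\tau(t)),\lambda(t)\big),\qquad \tau(t)=T\ell(\lambda(t)), \tag{3}$$

where $x\in\mathbb R^n$, $\varepsilon>0$, and $f$, $B$ and $\ell>0$ are smooth. Our only structural assumption is the following.

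**(H)** For $\lambda$ in a neighbourhood of $\Lambda$, the equation $\dot x=f(x,\lambda)$ has a periodic orbit $\Gamma_\lambda$ that depends smoothly on $\lambda$. Its nontrivial Floquet multipliers lie strictly inside the unit circle.

Let $\nu(\lambda)$ be the reciprocal of the period. Parametrize $\Gamma_\lambda$ smoothly by $\gamma(\varphi,\lambda)$, $\varphi\in\mathbb R/\mathbb Z$, with $\nu\gamma_\varphi=f(\gamma,\lambda)$. Near these orbits there is a smooth asymptotic phase $\Theta(x,\lambda)\in\mathbb R/\mathbb Z$ with $\Theta(\gamma(\varphi,\lambda),\lambda)=\varphi$ and $\Theta_xf=\nu$ [19, 20].

Put $Z(\varphi,\lambda)=\nabla_x\Theta(\gamma(\varphi,\lambda),\lambda)$ and define the interaction function

$$g(y,\lambda)=\int_0^1Z(\varphi,\lambda)\cdot B\big(\gamma(\varphi,\lambda),\gamma(\varphi+y,\lambda),\lambda\big)\,d\varphi . \tag{4}$$

It is $1$-periodic in $y$. Its maximum $g_+(\lambda)$ and minimum $g_-(\lambda)$ are Lipschitz functions of $\lambda$.

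Along a solution, let $\vartheta(t)$ be a continuous real lift of $\Theta(x(t),\lambda(t))$. With $\nu=\nu(\lambda(t))$, set

$$N(t)=\vartheta(t)-\vartheta(t-\tau(t)),\qquad \Omega(t)=\nu\,\big[\vartheta(t)-\vartheta(t-1/\nu)\big].$$

Thus $N$ counts the oscillations in the loop, $N/\tau$ is the mean firing rate over one round trip, and $\Omega$ is the rate over a single period. The moving interval has end points

$$N_\pm(t)=\tau(t)\big[\nu(\lambda(t))+\varepsilon g_\pm(\lambda(t))\big]. \tag{5}$$

Write $\tau_+=T\max\ell$ and $t_0=5\tau_+$. Let $M$ solve (1) for this interval, starting from the point of $J(t_0)$ nearest to $N(t_0)$.

**Theorem 1.** *Assume (H). There is $r_0>0$ such that, for all $\alpha\in(1,2)$ and $\eta,R,V>0$, there is $K_0$ with the following property. Suppose that*

1. *$K_0/\varepsilon\le T\le\varepsilon^{-\alpha}$;*
2. *the input $\lambda:[0,\infty)\to\Lambda$ is $C^1$ with $|\dot\lambda|\le T^{-3}$, and either its total variation is at most $V$ or its range has diameter at most $V\varepsilon$;*
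3. *the initial history is continuous and bounded by $R$, and $\operatorname{dist}(x(0),\Gamma_{\lambda(0)})\le r_0$.*

*Then, for every $t\ge t_0$,*

$$|N(t)-M(t)|\le\eta\,\varepsilon\,\tau(t), \tag{6}$$

*and*

$$\frac1{T^2}\int_t^{t+T^2}\Big|\Omega-\frac M\tau\Big|^2dt'\le\eta^2\varepsilon^2 . \tag{7}$$

The interval has length $\varepsilon\tau(g_+-g_-)$, so (6) is small relative to the width of the hysteresis whenever $g$ is not constant. The function $g$ may have many extrema, and they may be degenerate. There is no lower bound on the speed of the input, so the theorem includes the quasi-static limit at fixed $\varepsilon$ and $T$.

## 3. Derivation of the hysteresis law

Put

$$K=\varepsilon T,\qquad \delta=\varepsilon/K^2,\qquad \beta=\frac{2-\alpha}{\alpha-1}>0 .$$

The first hypothesis gives $K\ge K_0$ and

$$\varepsilon K\le K^{-\beta}. \tag{8}$$

Constants $C,c>0$ depend only on the system and on $\alpha,R,V$. The symbol $o(\cdot)$ refers to $K\to\infty$, uniformly over all solutions and inputs in the theorem.

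### 3.1. Derivation of the phase equation

We use the slow time $s=\varepsilon t$, with a prime for $d/ds$. The delay becomes $k(s)=\varepsilon\tau$. The speed limit gives

$$cK\le k\le CK,\qquad |k'|+K|\lambda'|\le C\delta . \tag{9}$$

We call $[s-k(s),s]$ the *window* at $s$.

**Lemma 1.** *For large $K$ there are a $C^1$ function $y$ and a continuous function $q$ such that*

$$q=g(y,\lambda)+O(\varepsilon)\qquad(t\ge3\tau_+). \tag{10}$$

*For $t\ge4\tau_+$, with $\bar q(s)$ the mean of $q$ over the window,*

$$y'=q(s-k)-q(s)+O(\delta), \tag{11}$$

$$N=-y+O(\varepsilon)=\tau\nu+k\bar q+O(\varepsilon),\qquad \Omega=\nu+\varepsilon q+O(\varepsilon^2). \tag{12}$$

*Proof.* By Appendix A, the solution stays near the cycle, and $x(t)=\gamma(\vartheta(t),\lambda(t))+O(\varepsilon)$ for $t\ge\tau_+$. Differentiating $\Theta$ gives $\dot\vartheta=\nu+O(\varepsilon)$ for $t\ge0$. Both $\dot\tau$ and $\lambda(t)-\lambda(t-\tau)$ are $O(T^{-2})$. Hence $\dot N=O(\varepsilon)$ for $t\ge\tau_+$. For $t\ge2\tau_+$, suppressing $\lambda(t)$,

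$$\dot\vartheta=\nu+\varepsilon Z(\vartheta)\cdot B\big(\gamma(\vartheta),\gamma(\vartheta-N)\big)+O(\varepsilon^2). \tag{13}$$

Define

$$\theta(t)=\int_0^1\vartheta\Big(t-\frac{\varphi}{\nu(\lambda(t))}\Big)d\varphi,\qquad y(t)=\theta(t-\tau)-\theta(t),\qquad q=\frac{\dot\theta-\nu}{\varepsilon}.$$

Then $\theta=\vartheta-\frac12+O(\varepsilon)$, so $y=-N+O(\varepsilon)$. Also

$$\dot\theta=\int_0^1\dot\vartheta(t-\varphi/\nu)\,d\varphi+O(T^{-3})=\Omega+O(T^{-3}).$$

In this integral, $\vartheta(t-\varphi/\nu)=\vartheta(t)-\varphi+O(\varepsilon)$ and $N(t-\varphi/\nu)=N(t)+O(\varepsilon)$. Substituting (13) and using (4) gives (10).

Next,

$$\dot y=(1-\dot\tau)\dot\theta(t-\tau)-\dot\theta(t)=\varepsilon\big[q(t-\tau)-q(t)\big]+O(T^{-2}).$$

This is (11), because $T^{-2}=\varepsilon\delta$. Finally, integrating $\dot\theta=\nu+\varepsilon q$ over $[t-\tau,t]$ gives $-y=\tau\nu+k\bar q+O(T^{-1})$. ∎

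From now on we use only (8)–(12). The remainders in (10) and (11) may be arbitrary functions of the stated size.

### 3.2. Derivation of a barrier for phase slips

The next lemma says that the loop cannot lose many spikes unless its mean rate is near the top of the allowed range. The bound does not depend on the length of the time interval.

**Lemma 2.** *There is $C_1$ such that the following holds for each $h\in(0,1)$ and all $K\ge K_1(h)$. Let $\varepsilon t_0\le s_a<s_b$.*

*(i) If $\bar q\le g_+(\lambda)-3h$ on $[s_a,s_b]$, then $y(s_b)-y(s_a)\le C_1\sqrt h\,K$.*

*(ii) If $\bar q\ge g_-(\lambda)+3h$ on $[s_a,s_b]$, then $y(s_a)-y(s_b)\le C_1\sqrt h\,K$.*

*Proof.* Replacing $y$, $q$, $g(\zeta,\lambda)$ by $-y$, $-q$, $-g(-\zeta,\lambda)$ preserves (10) and (11) and exchanges the two statements. We prove (i). Throughout, $h$ is fixed and $K$ is large. The constants $C,c$ do not depend on $h$.

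*Step 1. The functional.* Fix an integer $p\ge3$ with $\beta(p-1)>2$. By (8),

$$(\varepsilon K)^{p-1}=o(K^{-2}),\qquad K\delta=o(K^{-2}). \tag{14}$$

Let $\Phi(\xi)=\xi_+^p$, where $\xi_+=\max(\xi,0)$, and set

$$\xi(s)=q(s)-g_+(\lambda(s))+2h,\qquad A(\zeta,s)=g(\zeta,\lambda(s))-g_+(\lambda(s))+2h .$$

By (10), $\xi=A(y,s)+O(\varepsilon)$. In particular $|\xi|\le C$ and $\xi\le3h$. For a constant $Y$, define

$$I(s)=\int_{s-k(s)}^s\Phi(\xi)\,ds',\qquad H_Y(s)=I(s)+\int_Y^{y(s)}\Phi'(A(\zeta,s))\,d\zeta .$$

The function $H_Y$ is locally Lipschitz in $s$ and nonincreasing in $Y$. Moreover, $H_Y<0$ implies $y<Y$.

Since $g_{yy}$ is bounded, $A\ge h$ on an interval of length $c\sqrt h$ around each maximum point of $g$. Therefore, for every real $\zeta_0$,

$$0\le I\le CKh^p,\qquad \int_{\zeta_0}^{\zeta_0+1}\Phi'(A(\zeta,s))\,d\zeta\ge c\,h^{p-1/2}. \tag{15}$$

*Step 2. A differential inequality.* Put

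$$\Delta(s)=(1-k'(s))^{1/p}\,\xi(s-k(s))-\xi(s).$$

Then $|\Delta|\le C$. The homogeneity of $\Phi$, together with (9) and (11), gives

$$I'=\Phi(\xi)-\Phi(\xi+\Delta),\qquad y'=\Delta+O(\delta).$$

Also $|\partial_sA|\le C\delta/K$. Write $A_*(s)=A(y(s),s)$. Wherever $|y-Y|\le CK$, we obtain almost everywhere

$$H_Y'=-D+\big[\Phi'(A_*)-\Phi'(\xi)\big]\Delta+O(\delta),$$

where $D=\Phi(\xi+\Delta)-\Phi(\xi)-\Phi'(\xi)\Delta$. Appendix B shows that, for every $\sigma\in(0,1]$,

$$D\ge c_p\big(\sigma\xi_+^{p-1}|\Delta|-\sigma^2\xi_+^p\big). \tag{16}$$

We take $\sigma=\sigma_0/K$, with a small constant $\sigma_0$ to be fixed in Step 3.

Since $|A_*-\xi|\le C\varepsilon$,

$$|\Phi'(A_*)-\Phi'(\xi)|\le C\varepsilon(\xi_++\varepsilon)^{p-2}.$$

Choose $C_2$ large in terms of $\sigma_0$. If $\xi\ge C_2\varepsilon K$, this bound is at most $\frac12c_p\sigma\xi^{p-1}$. Otherwise it is $O(\varepsilon(\varepsilon K)^{p-2})$, which is $o(K^{-3})$ by (14). Also $\delta=o(K^{-3})$. Hence, wherever $|y-Y|\le CK$,

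$$H_Y'\le-\tfrac12c_p\,\sigma\,\xi_+^{p-1}|\Delta|+c_p\sigma^2\xi_+^p+o(K^{-3}). \tag{17}$$

*Step 3. Dissipation over one window.* Let $W$ be the window at some $s\in[s_a,s_b]$, and put $\Xi=\max_W\xi$. Suppose that

$$|y-Y|\le CK\ \text{ on }W,\qquad \Xi>0,\qquad \Xi^p\ge c_h/K, \tag{18}$$

where $c_h>0$ is independent of $K$. We claim that

$$H_Y(s)<H_Y(s-k(s)). \tag{19}$$

By the hypothesis on $\bar q$ and (9), the mean of $\xi$ over $W$ is at most $-h+o(1)$. So $A_*$ is negative somewhere in $W$. On the other hand, (8) and (18) give $\varepsilon=o(\Xi)$, so $A_*\ge3\Xi/4$ somewhere in $W$.

There is thus a subinterval $W_0\subset W$ on which $A_*$ stays in $[\Xi/2,3\Xi/4]$ and passes from one end to the other. On $W_0$ we have $\xi\ge\Xi/4$. Since $|A_*'|\le C|\Delta|+C\delta$ and $K\delta=o(\Xi)$, we also have $\int_{W_0}|\Delta|\ge c\,\Xi$. Therefore

$$\int_W\xi_+^{p-1}|\Delta|\,ds'\ge c\,\Xi^p .$$

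Integrating (17) over $W$ gives

$$H_Y(s)-H_Y(s-k(s))\le-\big(c\sigma_0-C\sigma_0^2\big)\frac{\Xi^p}{K}+o(K^{-2}),$$

with $c$ and $C$ independent of $\sigma_0$. Fix $\sigma_0$ so that the bracket is positive. Since $\Xi^p/K\ge c_hK^{-2}$, the claim follows for large $K$.

*Step 4. The barrier.* Choose $r_h>0$ with the following property. If $Y$ maximizes $g(\cdot,\lambda_*)$, then

$$g(\zeta,\lambda)\ge g_+(\lambda)-h\qquad\text{whenever } |\zeta-Y|\le r_h,\ |\lambda-\lambda_*|\le r_h .$$

Divide $[s_a,s_b]$ at points $s_a=s_0<\dots<s_{n_h}=s_b$ so that $|\lambda(s)-\lambda(s_j)|\le r_h$ on $[s_j,s_{j+1}]$. Under either alternative on the input, we can take $n_h\le1+V/r_h$ for large $K$.

Choose maximum points $Y_j$ of $g(\cdot,\lambda(s_j))$ such that

$$0\le Y_0-y(s_a)-C_3\sqrt h\,K\le1,\qquad 0\le Y_j-Y_{j-1}\le1 .$$

By (15), a sufficiently large $C_3$, independent of $h$, ensures that $H_{Y_j}(s_a)\le-1$ for all $j$ when $K$ is large.

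We prove by induction that

$$H_{Y_j}<0\quad\text{on }[s_a,s_{j+1}]. \tag{20}$$

The inequality holds on $[s_a,s_j]$, by the preceding case and the monotonicity in $Y$. For $j=0$ this is the initial bound. Suppose that $H_{Y_j}$ has a first zero $s_*\in(s_j,s_{j+1}]$. Then $y(s_*)\le Y_j$ and

$$I(s_*)=\int_{y(s_*)}^{Y_j}\Phi'(A(\zeta,s_*))\,d\zeta . \tag{21}$$

We verify (18) for the window $W$ at $s_*$. By (15) and (21), $Y_j-y(s_*)\le CK$. Since $|y'|\le C$, it follows that $|y-Y_j|\le CK$ throughout $W$. There are two cases for $\Xi$.

- If $Y_j-y(s_*)\le r_h$, then $A_*(s_*)\ge h$, and so $\Xi\ge h/2$.
- Otherwise (21) gives $I(s_*)\ge p\,r_hh^{p-1}$. Since $I(s_*)\le CK\Xi_+^p$, we get $\Xi>0$ and $\Xi^p\ge c_h/K$.

So (18) holds in both cases.

If $s_*-k(s_*)\ge s_a$, then (19) gives $H_{Y_j}(s_*)<H_{Y_j}(s_*-k(s_*))<0$, a contradiction. If instead $s_a\in W$, we integrate (17) over $[s_a,s_*]$ and drop the negative term. This gives

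$$H_{Y_j}(s_*)\le-1+C\sigma^2K+o(1)<0,$$

again a contradiction. Thus (20) holds, and

$$y(s_b)<Y_{n_h-1}\le y(s_a)+C_3\sqrt h\,K+n_h .$$

Since $n_h$ is bounded independently of $K$, we may take $C_1=C_3+1$. ∎

### 3.3. Derivation of the sweeping process

We now prove (6). By (9) and (10), $g_--C\varepsilon\le\bar q\le g_++C\varepsilon$. With (12) and $\varepsilon K\le1$, this gives

$$N_--C\le N\le N_++C,\qquad |N(t_0)-M(t_0)|\le C .$$

Fix $h\in(0,1)$ and put $d_h=4h\varepsilon\tau_+$. This exceeds the constants above when $K$ is large.

Suppose that $M(t_b)-N(t_b)>d_h$. Let $t_a\in(t_0,t_b)$ be the last earlier time at which $M-N=d_h$. On $[t_a,t_b]$ we have

$$M\ge N+d_h>N_-,\qquad N\le M-d_h\le N_+-d_h .$$

By the first inequality and (1), $M$ is nonincreasing there. By the second and (12), $\bar q\le g_+-3h$ there. Lemma 2(i) gives

$$N(t_b)\ge N(t_a)-C_1\sqrt h\,K-C\varepsilon .$$

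Consequently

$$M(t_b)-N(t_b)\le d_h+C_1\sqrt h\,K+C\varepsilon\le C\sqrt h\,K .$$

The same argument with Lemma 2(ii) bounds $N-M$. Since $\varepsilon\tau\ge cK$, we obtain (6) by choosing first $h$ small and then $K_0$ large.

### 3.4. Derivation of the firing rate

It remains to prove (7). In slow time the averaging interval has length $S=K^2/\varepsilon$. Extend it to the left by $\varepsilon\tau_+$, and call the new left end $s_1$. On the extended interval $\tau\nu$ changes by $O(1)$. Hence $|y-y(s_1)|\le CK$ by (12).

Put $\Delta_0=q(s-k)-q(s)$ and

$$E(s)=\frac12\int_{s-k}^sq^2\,ds'+\int_{y(s_1)}^{y(s)}g(\zeta,\lambda(s))\,d\zeta .$$

Then $|E|\le CK$. By (9)–(11),

$$E'=-\tfrac12\Delta_0^2+\big(g(y,\lambda)-q\big)\Delta_0+O(\delta)\le-\tfrac14\Delta_0^2+C(\varepsilon^2+\delta).$$

Over the extended interval, therefore,

$$\int\Delta_0^2\,ds\le CK+CS(\varepsilon^2+\delta)\le CK .$$

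The oscillation of $q$ over a window is at most $C\int_{s-k}^s|\Delta_0|+C\varepsilon$, again by (9)–(11). The Cauchy–Schwarz inequality gives

$$|q-\bar q|^2\le CK\int_{s-k}^s\Delta_0^2\,ds'+C\varepsilon^2 .$$

The mean of $|q-\bar q|^2$ over the averaging interval is thus at most

$$CK^3/S+C\varepsilon^2\le C\varepsilon K=o(1).$$

Finally, $\Omega-N/\tau=\varepsilon(q-\bar q)+O(\varepsilon^2)$ by (12). Combining this with (6), applied with $\eta/2$, proves (7). This completes the proof of Theorem 1. ∎

## 4. Hysteresis of time-delayed FitzHugh–Nagumo neurons

### 4.1. The model and the width of the loop

The neuron studied in [4, 5] is

$$\dot v=v-\tfrac13v^3-w+\mu\big(v(t-\tau)-v_0\big),\qquad \dot w=\rho\,(v+a-bw). \tag{22}$$

Here $\rho>0$ and $0<b<1$. The number $v_0$ is the voltage at the unique equilibrium for $\mu=0$, and it depends smoothly on the bias $a$.

We assume that, for $\mu=0$ and $a=a_*$, system (22) has a periodic orbit whose nontrivial multiplier lies inside the unit circle. This holds, for example, when $|v_0|<1$ and $\rho$ is small [21]. The orbit persists for nearby $a$, so (H) holds with $\lambda=(a,m,\ell)$, where $\mu=\varepsilon m$ and $\tau=T\ell$.

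Write the orbit at $a_*$ as $(v(\varphi),w(\varphi))$, and write $Z=(Z_1,Z_2)$. Then $g=m\,g_0$, where

$$g_0(y)=\int_0^1Z_1(\varphi)\big(v(\varphi+y)-v_0\big)\,d\varphi .$$

Let $g_c$ be the midpoint and $g_w$ the half-length of the range of $g_0$.

**Proposition 1.** *For every such periodic orbit, $g_w>0$.*

*Proof.* The second equation of (22) and the second component of the adjoint equation $\nu Z_\varphi=-Df(\gamma)^{\mathsf T}Z$ read

$$\nu w_\varphi+\rho bw=\rho(v+a_*),\qquad Z_1=\nu\,\partial_\varphi Z_2-\rho bZ_2 .$$

Denote Fourier coefficients by hats, and put $\omega_j=2\pi j\nu$. For $j\ne0$,

$$\hat g_{0,j}=\overline{\hat Z_{1,j}}\,\hat v_j=-\frac{(i\omega_j+\rho b)^2}{\rho}\,\overline{\hat Z_{2,j}}\,\hat w_j .$$

Integrate the normalization $Z\cdot\gamma_\varphi=1$ over one period. Parseval's identity gives

$$1=\sum_{j\ne0}2\pi ij\Big(1-\frac{\rho}{(i\omega_j+\rho b)^2}\Big)\hat g_{0,j}.$$

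So some $\hat g_{0,j}$ with $j\ne0$ is nonzero, and $g_0$ is not constant. ∎

### 4.2. Play and stop operators

Let $\nu$ be the frequency at $a_*$, and let $\nu_a$ be its derivative with respect to $a$.

**Theorem 2.** *Assume that (22) has the stable periodic orbit of Section 4.1. Fix $m\ne0$, $U>0$ and $\alpha\in(1,2)$, and put $\mu=\varepsilon m$ and $r=|m|g_w>0$. Let $u$ be a $C^1$ input with $|u|\le U$ and $|\dot u|\le T^{-3}$, and take initial data as in Theorem 1. As $\varepsilon T\to\infty$ with $T\le\varepsilon^{-\alpha}$, the following hold uniformly in $u$, in the initial data and in $t\ge t_0$.*

*(i) If $a=a_*+\varepsilon u(t)$ and $\tau=T$, then*

$$\frac N\tau=\nu+\varepsilon\big(mg_c+\mathcal P_r[\nu_au]\big)+o(\varepsilon).$$

*(ii) If $a=a_*$ and $\tau=T(1+\varepsilon u(t))$, then*

$$\frac N\tau=\nu+\varepsilon\big(mg_c-\mathcal S_r[\nu u]\big)+o(\varepsilon).$$

*In each case the operator starts from the admissible value that best fits the formula at $t_0$.*

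*Proof.* The parameter path has diameter $O(\varepsilon)$, so Theorem 1 applies. Put $\tilde u=\nu_au$ in case (i) and $\tilde u=\nu u$ in case (ii). Expanding (5) gives

$$\frac{N_\pm/T-\nu}{\varepsilon}-mg_c=\tilde u\pm r+O(\varepsilon).$$

By (2) and (6),

$$\frac NT=\nu+\varepsilon\big(mg_c+\mathcal P_r[\tilde u]\big)+o(\varepsilon). \tag{23}$$

This is (i). Dividing by $1+\varepsilon u$ gives (ii). ∎

Excitatory and inhibitory feedback of equal strength therefore give loops of equal width. Suppose that $u$ moves monotonically back and forth between $-U$ and $U$, with $\nu U>r$. Then the limiting loop in (ii) is a parallelogram of area $4r(\nu U-r)$ in the $(\nu u,\mathcal S_r)$ plane, whatever the admissible speed. If the input stops, the neuron keeps its current mean rate for all later times, up to $o(\varepsilon)$.

The gain, which is the bifurcation parameter in [4], can also serve as the input. Suppose that $\mu=\varepsilon m(t)$, where $m$ is bounded, has bounded variation and obeys the speed limit. Theorem 1 shows that $N/\tau$ is swept by the interval $\nu+\varepsilon m(t)\,[g_c-g_w,\,g_c+g_w]$.

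### 4.3. Preisach operators

Let $\varpi$ be continuous on the triangle $\{(r,\zeta):r\ge0,\ |\zeta|+r\le U\}$. The Preisach operator with this density is

$$\mathcal W[u](t)=\iint\varpi(r,\zeta)\,\mathcal R_{r,\zeta}[u](t)\,dr\,d\zeta .$$

Here the relay $\mathcal R_{r,\zeta}$ switches to $+1$ at $u=\zeta+r$ and to $-1$ at $u=\zeta-r$.

Consider finitely many mutually uncoupled neurons (22). They have gains $\mu_j=\varepsilon m_j$, the common bias $a_*$ and the common delay $T(1+\varepsilon u(t))$. Let $n_j=(N_j/T-\nu)/\varepsilon$ be their normalized spike counts.

**Corollary 1.** *For every $\eta>0$ there are gains $m_1,\dots,m_L$ and a continuous function $\mathcal F:\mathbb R^L\to\mathbb R$ with the following property. Assume the hypotheses of Theorem 2(ii) for each neuron, with $\varepsilon T$ sufficiently large. If $u(t_0)=-U$ and $u(t_1)=U$ for some $t_1>t_0$, then*

$$\big|\mathcal F(n_1(t),\dots,n_L(t))-\mathcal W[u](t)\big|\le\eta\qquad\text{for all }t\ge t_1 .$$

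*Proof.* The sweep from $-U$ to $U$ erases the initial states. At $t_1$, almost every relay equals $+1$, and $\mathcal P_r[u]=U-r$ for all $r\le U$. From then on, $\mathcal R_{r,\zeta}[u]=\operatorname{sign}(\mathcal P_r[u]-\zeta)$ for almost every $(r,\zeta)$ [1, 2]. Hence

$$\mathcal W[u]=\int_0^UF(r,\mathcal P_r[u])\,dr,\qquad F(r,z)=\int_{|\zeta|\le U-r}\varpi(r,\zeta)\operatorname{sign}(z-\zeta)\,d\zeta .$$

The function $F$ is uniformly continuous, and $r\mapsto\mathcal P_r[u](t)$ is $1$-Lipschitz by (2). For large $L$, the Riemann sum with nodes $r_j=jU/L$ is therefore within $\eta/2$ of $\mathcal W[u]$, uniformly in $u$ and $t\ge t_1$.

By Proposition 1 we may take $m_j=\nu r_j/g_w$. Then (23) gives $\mathcal P_{r_j}[u]=(n_j-m_jg_c)/\nu+o(1)$. The function

$$\mathcal F=\frac UL\sum_{j=1}^LF\Big(r_j,\frac{n_j-m_jg_c}{\nu}\Big)$$

has the required property. ∎

### 4.4. The fifth-order normal form

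The thresholds are explicit for a truncated normal form of the type used in [4], with a weak long loop added:

$$\dot W=\big(\kappa_1+\kappa_3|W|^2+\kappa_5|W|^4\big)W+\varepsilon W(t-\tau).$$

Assume that $\operatorname{Re}\kappa_3>0>\operatorname{Re}\kappa_5$ and

$$D_0=(\operatorname{Re}\kappa_3)^2-4\operatorname{Re}\kappa_1\operatorname{Re}\kappa_5>0 .$$

At $\varepsilon=0$ there is a stable outer circle $|W|^2=\varrho$, on which $\operatorname{Re}(\kappa_3+2\kappa_5\varrho)=-\sqrt{D_0}$. Suppose that its angular velocity is positive, and put

$$\chi=\frac{\operatorname{Im}(\kappa_3+2\kappa_5\varrho)}{\operatorname{Re}(\kappa_3+2\kappa_5\varrho)} .$$

Solving $\Theta_xf=\nu$ in polar coordinates gives

$$2\pi\Theta=\arg W-\chi\log\big(|W|/\sqrt\varrho\big)$$

to first order at the circle. Hence

$$g(y)=\frac{\sin2\pi y-\chi\cos2\pi y}{2\pi},\qquad g_\pm=\pm\frac{|\kappa_3+2\kappa_5\varrho|}{2\pi\sqrt{D_0}} .$$

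Theorem 1 applies on compact convex parameter sets satisfying these conditions. On such sets, the oscillating branch of the Hopf–fold loop carries a band of frequencies with its own rate-independent memory.

## 5. Conclusions

Under the hypotheses of Theorem 1, one smooth delay loop turns a stable oscillator into a hysteresis operator. The operator is always the sweeping process (1), and its thresholds come from the extrema of the interaction function. For an oscillating FHN neuron these thresholds never coincide when the feedback is nonzero. In this regime the multistability of [3, 4] produces the play and stop operators and, through a population of neurons, the Preisach operator.

The proof needs weak feedback and a stable cycle that exists without feedback. It does not cover the excitable, strongly coupled numerical example of [4], or sweeps through a bifurcation that destroys the cycle. Delays of order $\varepsilon^{-2}$ and longer also remain open, because the dissipation in Step 3 of Lemma 2 no longer dominates the errors of phase reduction. We do not claim that the speed limit $T^{-3}$ is optimal.

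## Appendix A. Attraction to the cycle

Let $F^t$ be the flow of $f(\cdot,\lambda)$. For $x$ near $\Gamma_\lambda$, put

$$e(t)=F^t(x)-\gamma\big(\Theta(x,\lambda)+\nu t,\lambda\big).$$

By (H), $|e(t)|\le C\exp(-ct)\,|e(0)|$, and $|e(0)|$ is comparable to $\operatorname{dist}(x,\Gamma_\lambda)$. Both statements are uniform in $\lambda\in\Lambda$.

For a fixed large $t_*$, the smooth function $\mathcal L(x,\lambda)=\int_0^{t_*}|e(t)|^2dt$ is comparable to $|e(0)|^2$. It satisfies

$$\mathcal L_xf=|e(t_*)|^2-|e(0)|^2\le-c\mathcal L,\qquad |\mathcal L_x|+|\mathcal L_\lambda|\le C\sqrt{\mathcal L}.$$

While a solution of (3) remains near the cycle, $B$ is bounded by a constant depending on $R$. Therefore

$$\dot{\mathcal L}\le-c\mathcal L+C\varepsilon\sqrt{\mathcal L}.$$

For small $\varepsilon$, a fixed sublevel set of $\mathcal L$ is forward invariant. This determines $r_0$ and gives global existence. It also gives $\sqrt{\mathcal L}\le C\exp(-ct)+C\varepsilon$, which is $O(\varepsilon)$ for $t\ge\tau_+\ge c/\varepsilon$.

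## Appendix B. Proof of (16)

For $\xi\le0$, the inequality says only that $D\ge0$, which follows from convexity. For $\xi>0$, homogeneity reduces it to the case $\xi=1$.

The convex function $d(\Delta)=(1+\Delta)_+^p-1-p\Delta$ has $d(0)=d'(0)=0$. Its second derivative is bounded below by a positive constant on $[-\frac12,\frac12]$. Thus

$$d(\Delta)\ge c_p\min(\Delta^2,|\Delta|).$$

Finally, $\min(\Delta^2,|\Delta|)\ge\sigma|\Delta|-\sigma^2$ for $0<\sigma\le1$. ∎
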